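# Smoothly Sensitive Norms: Private Generalized Linear Learning without Whitening

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of standard private learning algorithms depends on how well conditioned the features are. Whitening removes this dependence, but privately estimating a covariance in dimension $d$ takes about $d^{3/2}$ samples. We show that the benefit of whitening can be obtained in polynomial time from $\tilde O(d)$ samples.

We consider generalized linear models with any convex 1-Lipschitz loss and arbitrary labels. For log-concave features with an unknown, possibly singular, second moment matrix $\Sigma$, our algorithm satisfies $\frac12\varepsilon^2$-concentrated differential privacy. With probability 0.99, its excess risk against a comparator $u$ is $\tilde O(\sqrt{d/n}+d/(n\varepsilon))\sqrt{u^\top\Sigma u}+\xi$. Prior upper bounds on $u$ and $\Sigma$ are required. They enter only through logarithms, as does $1/\xi$. The result extends, at a slower rate, to heavy-tailed features whose marginals have comparable $L_1$ and $L_2$ norms. The rates are optimal up to logarithmic factors. They yield parameter estimates from nearly linearly many samples for linear regression with median-zero noise and for logistic regression with bounded signal.

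The main tool is a version of smooth sensitivity in which the instance-dependent quantity is a norm. We build a suitable norm from a trimmed sum of absolute values and never release it.

## 1 Introduction

Let $x=(x_1,\dots,x_n)$ be a sensitive dataset of i.i.d. records $x_i=(a_i,y_i)$, with features $a_i\in\mathbb R^d$ and labels $y_i$. We wish to minimize the risk
$$F(\theta)=\mathbb E\,\phi(\langle\theta,a\rangle,y),$$
where each $\phi(\cdot,y)$ is convex and 1-Lipschitz, normalized so that $\phi(0,y)=0$. The logistic, hinge, absolute and quantile losses are examples. The natural size of a parameter is
$$\|w\|_\Sigma=(w^\top\Sigma w)^{1/2},\qquad \Sigma=\mathbb E\,aa^\top .$$

This problem is invariant under linear changes of coordinates, but noisy gradient methods are not. Their error scales with the product of the Euclidean norms of the parameter and the features [BFTT19], which can be arbitrarily large while $\|\theta\|_\Sigma$ stays fixed. One can first whiten the features privately, using about $d^{3/2}$ samples [KLSU19]. That exponent is necessary for private spectral estimation of the covariance [KMS22].

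Smooth sensitivity [NRS07] suggests another route, since it lets an algorithm use the scale of the data without estimating it. Bun and Steinke [BS19] made this idea work under concentrated differential privacy. They combined it with trimming to estimate a real mean with noise adapted to the distribution. We carry out the corresponding program for learning in high dimensions, where the scale of the data is an entire norm.

### 1.1 Background

Two datasets are *neighbours* if they differ in one record. Write $\mathrm D_\alpha$ for the Rényi divergence of order $\alpha$. An algorithm $M$ is *$\frac12\varepsilon^2$-CDP* [BS16] if
$$\mathrm D_\alpha(M(x)\|M(x'))\le\tfrac12\varepsilon^2\alpha$$
for all neighbours $x,x'$ and all $\alpha>1$. It is *$\varepsilon$-DP*, or pure, if $\mathrm D_\infty(M(x)\|M(x'))\le\varepsilon$ for all neighbours.

Throughout, $\varepsilon,\xi\in(0,1]$, $R\ge1$ and $\Theta=[-R,R]^d$. The letters $c,C$ denote positive universal constants. *Polynomial time* means that the number of arithmetic operations, function evaluations and linear programs is polynomial in $n$, $d$ and $\log(R/\xi)$.

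### 1.2 Our Contributions: Smooth Sensitivity for Norms

A smooth bound on sensitivity is a number that dominates the effect of one record and changes slowly between neighbours. We ask the same of a norm.

**Definition 1 (Smooth family).** For each dataset $x$, let $h_x$ be a norm on $\mathbb R^d$ and let $G_x:\Theta\to\mathbb R$ be convex. The family is *$(\tau,\beta,\Gamma)$-smooth* if the following hold.

1. $G_x$ is 1-Lipschitz with respect to $h_x$, and $\Theta$ has $h_x$-diameter at most $\Gamma$.
2. For all $v,w\in\mathbb R^d$ and $\mu\in[0,1]$,
$$h_x(\mu v+(1-\mu)w)^2\le\mu h_x(v)^2+(1-\mu)h_x(w)^2-\mu(1-\mu)h_x(v-w)^2/\beta .$$
3. For neighbours $x,x'$, both $G_{x'}-G_x$ and $h_{x'}-h_x$ are $\tau$-Lipschitz with respect to $h_x$.

**Theorem 2.** Consider a $(\tau,\beta,\Gamma)$-smooth family with $0<\tau\le1/5$ and $\beta,\Gamma\ge1$. Let $\ell=\log(d\beta\Gamma/(\tau\xi))$. There is a $\frac12\varepsilon^2$-CDP algorithm whose output $\hat\theta\in\Theta$, on every dataset $x$, satisfies with probability at least $0.999$
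$$\forall u\in\Theta\qquad G_x(\hat\theta)-G_x(u)\le s\cdot h_x(\hat\theta-u)+\xi,\qquad s=C\tau\beta\sqrt d\,\ell^2/\varepsilon .$$
There is also an $\varepsilon$-DP algorithm with $s=C\tau\beta d\ell^3/\varepsilon$. Both use $\mathrm{poly}(d,\ell,1/\varepsilon)$ operations and evaluations of $G_x$ and $h_x$.

The choice of norm is crucial. A typical whitened feature vector has length $\sqrt d$. In its own direction it changes the empirical second moment by about $d/n$, and $\tau\approx d/n$ would again demand $n\gtrsim d^{3/2}$. The same vector changes the empirical *first absolute* moment by only $\sqrt d/n$. In Section 5 we turn this observation into a family that is smooth on all datasets.

### 1.3 Our Contributions: Private Learning

Let $p\ge2$ and $\kappa,K\ge1$. We assume that $\mathbb E\|a\|_2^2\le R^2$ and that
$$\forall w\qquad \|w\|_\Sigma\le\kappa\,\mathbb E|\langle w,a\rangle|,\qquad \big(\mathbb E|\langle w,a\rangle|^p\big)^{1/p}\le K\|w\|_\Sigma. \tag{A}$$
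The second inequality always holds with $p=2$ and $K=1$. The algorithm is given $\kappa,K,p,R$. We assume nothing about the labels or the smallest eigenvalue of $\Sigma$.

**Theorem 3 (Main result).** Let $L=10\log(2ndR/\xi)$. There is a polynomial-time $\frac12\varepsilon^2$-CDP algorithm with the following guarantee. For every distribution as above and each fixed $u\in\Theta$, with probability at least $0.99$,
$$F(\hat\theta)-F(u)\le\Delta\cdot\min\{\|u\|_\Sigma,\ \|\hat\theta-u\|_\Sigma\}+\xi,$$
where
$$\Delta=C\kappa\left(\sqrt{\frac{d+L}{n}}+K\left(\frac{dL^4}{n\varepsilon}\right)^{1-1/p}\right).$$
The same holds under $\varepsilon$-DP with $d^{3/2}L^5$ in place of $dL^4$. Privacy holds for all datasets.

Log-concave features, centered or not, satisfy (A) for every $p$ with $\kappa=O(1)$ and $K=O(p)$, by Borell's lemma. Taking $p=2+\log n$ gives, under CDP,
$$\Delta=O\left(\sqrt{\frac{d+L}{n}}+\frac{dL^5}{n\varepsilon}\right).$$
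Section 4 shows that the dependence of the CDP bounds on $n,d,\varepsilon$ is optimal up to logarithms, even for well-conditioned features.

The second term of the minimum in Theorem 3 gives parameter estimates.

**Corollary 4 (Linear regression).** In the setting of Theorem 3, let $y=\langle\theta^*,a\rangle+Z$ with $\theta^*\in\Theta$. Suppose that, given $a$, the noise $Z$ has median zero and density at least $1/(10\sigma)$ on $[-\sigma,\sigma]$, where $\sigma$ is unknown. If $\Delta\le c/\kappa$, then a polynomial-time algorithm with the same privacy guarantee achieves, with probability at least $0.99$,
$$\|\hat\theta-\theta^*\|_\Sigma\le C\kappa^2\sigma\Delta+\xi .$$

For Gaussian features and noise and $\zeta\le1$, error $\zeta\sigma+\xi$ therefore takes $\tilde O(d/\zeta^2+d/(\zeta\varepsilon))$ samples under CDP. Under pure privacy it takes $\tilde O(d/\zeta^2+d^{3/2}/(\zeta\varepsilon))$ samples.

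**Corollary 5 (Logistic regression).** Apply Theorem 3 to the logistic loss with $\xi=1/n$. Suppose a minimizer $\theta^*$ of $F$ over $\Theta$ has $\|\theta^*\|_\Sigma\le B_0$. The model need not be well specified. If $\Delta$ is small enough in terms of $\kappa$ and $B_0$, then with probability at least $0.99$,
$$\|\hat\theta-\theta^*\|_\Sigma=O_{\kappa,B_0}(\Delta)\qquad\text{and}\qquad F(\hat\theta)-F(\theta^*)=O_{\kappa,B_0}(\Delta^2).$$

### 1.4 Other Related Work

Brown, Hopkins and Smith [BHS23] and Duchi, Haque and Kuditipudi [DHK23] efficiently estimate a mean in Mahalanobis distance from $\tilde O(d)$ samples. Brown et al. [BHH+24] do the same for least squares, using
$$\tilde O\Big(d/\zeta^2+d\sqrt{\log(1/\delta)}/(\zeta\varepsilon)+d\log^2(1/\delta)/\varepsilon^2\Big)$$
samples. These algorithms are faster than ours and need no range bound. They use propose-test-release, so they provide only approximate $(\varepsilon,\delta)$-differential privacy, and they are specific to quadratic objectives.

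Gradient methods for regression pay polynomially for the condition number [VTJ22, LJK+23]. The sample-efficient estimators of [LKO22, AUZ23] are not computationally efficient. Anderson, Bakshi, Majid and Tiegel [ABMT25] give polynomial-time Gaussian regression under pure privacy with $\tilde O(d^2/\zeta^2+d/(\zeta\varepsilon))$ samples. Their estimator is also robust. Their evidence that $d^2$ is necessary concerns exponentially small failure probability, so it is consistent with Corollary 4.

To our knowledge, Corollary 4 is the first polynomial-time CDP regression guarantee with $\tilde O(d)$ samples and no polynomial dependence on conditioning. For general Lipschitz losses, we know of no earlier such guarantee even under approximate privacy.

Several ingredients come from earlier work:

- Hardt and Talwar [HT10] suggested a local version of their $K$-norm mechanism.
- Gopi, Lee, Liu, Shen and Tian [GLL+23] analyze regularized exponential mechanisms in a fixed, public norm.
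- Successively stronger regularization is used in [FKT20, ALD21].
- Our nested subsets adapt the largest good subsets of [BHS23], with absolute values in place of squares.
- The linear programs behind our trimming resemble those used to find sparse vectors in subspaces [SWW12].

The new elements are a non-Euclidean norm that is smooth on every dataset, and a privacy analysis in which the norm itself depends on the data.

## 2 Preliminaries

### 2.1 Differential Privacy

We use three facts from [BS16; BS19, §2.1].

- Under adaptive composition, $\varepsilon^2$ adds for CDP and $\varepsilon$ adds for pure privacy.
- If two laws are within a pointwise factor $e^{\pm\varepsilon}$ of each other, their Rényi divergences are at most $\varepsilon^2\alpha/2$.
- If $\mathrm D_\alpha(P\|Q)\le\varepsilon_1^2\alpha/2$ and $\mathrm D_\alpha(Q\|S)\le\varepsilon_2^2\alpha/2$ for all $\alpha>1$, then $\mathrm D_\alpha(P\|S)\le(\varepsilon_1+\varepsilon_2)^2\alpha/2$ for all $\alpha>1$.

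### 2.2 Convexity and Sampling

A function $V$ is *1-strongly convex* in a norm $\|\cdot\|$ if
$$V(\mu v+(1-\mu)w)\le\mu V(v)+(1-\mu)V(w)-\tfrac12\mu(1-\mu)\|v-w\|^2 .$$
If $z$ minimizes such a function over $\Theta$, then $V(\theta)-V(z)\ge\frac12\|\theta-z\|^2$ on $\Theta$. For $1<q\le2$, the $\ell_q$ norm satisfies item 2 of Definition 1 with $\beta=1/(q-1)$ [BCL94].

Let $V$ be convex on $\Theta$ with oscillation $\max V-\min V\le\Lambda$. The following tasks take time $\mathrm{poly}(d,1/\varepsilon',\log(\Lambda/\eta'))$ [LV06]:

- sampling from the density proportional to $e^{-V}$, up to total variation distance $\eta'$;
- estimating $\min V$ and $\log\int_\Theta e^{-V}$ within $\pm\varepsilon'$, with failure probability $\eta'$.

### 2.3 Empirical Processes

Let $\psi(\cdot,x_i)$ be 1-Lipschitz and vanish at zero. Define
$$Y_r=\sup_{\|w\|_\Sigma\le r}\Big|\frac1n\sum_i\psi(\langle w,a_i\rangle,x_i)-\mathbb E\,\psi(\langle w,a_1\rangle,x_1)\Big| .$$
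Symmetrization and contraction [BLM13, Ch. 11] give
$$\mathbb E\,Y_r\le4r\sqrt{d/n}. \tag{1}$$
If the summands are bounded by $rT$, then Talagrand's inequality [BLM13, Ch. 12] gives, with probability at least $1-e^{-L}$,
$$Y_r\le Cr\big(\sqrt{(d+L)/n}+TL/n\big). \tag{2}$$

## 3 A Noise Distribution for Smooth Norms

Gaussian noise with a data-dependent scale does not provide CDP, because its tails are too light [BS19]. We handle the analogous difficulty for Gibbs distributions by flattening their tails.

### 3.1 The Capped Gibbs Distribution

For continuous $V:\Theta\to\mathbb R$ and $H>0$, let $\mathsf{CG}_H(V)$ be the law on $\Theta$ with density proportional to
$$\exp\big(-\min\{V(\theta)-\min V,\ H\}\big).$$

**Lemma 6.** Let $V,V'$ be continuous and 1-strongly convex in a norm $\|\cdot\|$. Suppose $V$ has minimizer $z$ and oscillation at most $\Lambda$, where $\Lambda\ge1$. Let $H\ge\max\{64,\ 4+4d\log\Lambda\}$. Suppose $V'-V$ is $\varepsilon_0$-Lipschitz, with $\varepsilon_0\le1$, on
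$$B=\{\theta\in\Theta:\|\theta-z\|\le3\sqrt H\}.$$
Then $P=\mathsf{CG}_H(V)$ and $P'=\mathsf{CG}_H(V')$ satisfy:

1. $P[V-\min V>H/2]\le e^{-H/4}$;
2. $\mathrm D_\infty(P\|P')\le8\varepsilon_0\sqrt H$;
3. $\mathrm D_\alpha(P\|P')\le\frac12(C_0\varepsilon_0)^2\alpha$ for all $\alpha>1$, where $C_0\ge1$ is universal.

*Proof.* Shift both functions to have minimum zero. Let $z'$ minimize $V'$, and put
$$U=V'-V,\qquad W=\min\{V,H\},\qquad W'=\min\{V',H\}.$$

*Part 1.* By convexity, $V\le1$ on $z+(\Theta-z)/\Lambda$. Hence $\int e^{-W}\ge e^{-1}\Lambda^{-d}\,\mathrm{vol}(\Theta)$, and
$$P[V>H/2]\le e^{1-H/2}\Lambda^d\le e^{-H/4}.$$

*Part 2.* For $\theta\in B$,
$$V'(\theta)-V'(z)\ge\tfrac12\|\theta-z\|^2-\varepsilon_0\|\theta-z\|.$$
The right side is positive when $\|\theta-z\|>2\varepsilon_0$. But $V'\le V'(z)$ on the whole segment $[z,z']$, so $\|z'-z\|\le2\varepsilon_0$.

Since $U(z)\ge0\ge U(z')$, the function $U$ vanishes somewhere on this segment. Therefore $|U|\le4\varepsilon_0\sqrt H$ on $B$. Outside $B$, strong convexity gives $V\ge9H/2$ and $V'\ge\frac12(3\sqrt H-2)^2\ge H$, so $W=W'$ there. Thus
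$$|W'-W|\le4\varepsilon_0\sqrt H\quad\text{on all of }\Theta. \tag{3}$$
The logarithms of the two normalizing constants differ by at most the same amount. This proves Part 2.

*Part 3.* The set $A=\{V\le H,\ V'\le H\}$ is convex and lies in $B$. It contains $\{V\le H/2\}$, because $4\sqrt H\le H/2$. So $P[A^c]\le e^{-H/4}$.

On $A$ we use Maurey's argument [Mau91]. For $\theta,\theta'\in A$ and $\lambda\in\mathbb R$,
$$\frac{\lambda U(\theta)-V(\theta)}2+\frac{-\lambda U(\theta')-V(\theta')}2+V\Big(\frac{\theta+\theta'}2\Big)\le\frac{|\lambda|\varepsilon_0\|\theta-\theta'\|}2-\frac{\|\theta-\theta'\|^2}8\le\frac{\lambda^2\varepsilon_0^2}2 .$$
The Prékopa–Leindler inequality gives
$$\mathbb E_P[e^{\lambda U}\mid A]\cdot\mathbb E_P[e^{-\lambda U}\mid A]\le e^{\lambda^2\varepsilon_0^2}.$$
With $\bar U=\mathbb E_P[U\mid A]$, Jensen's inequality then gives $\mathbb E_P[e^{\lambda(U-\bar U)}\mid A]\le e^{\lambda^2\varepsilon_0^2}$.

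Let $Y=W'-W-\bar U$. It equals $U-\bar U$ on $A$, and $|Y|\le8\varepsilon_0\sqrt H$ everywhere by (3). For all $r>0$,
$$P[|Y|>\varepsilon_0r]\le2e^{-r^2/4}+e^{-H/4}\,\mathbb I[r<8\sqrt H]\le3e^{-r^2/256}.$$
The privacy loss $X=\log(dP/dP')$ differs from $Y$ by a constant. The tail bound therefore implies
$$\mathbb E_P\,e^{\lambda(X-\mathbb E_PX)}\le e^{C\varepsilon_0^2\lambda^2}\qquad\text{for all }\lambda\in\mathbb R .$$
Since $\mathbb E_Pe^{-X}=1$, taking $\lambda=-1$ gives $\mathbb E_PX\le C\varepsilon_0^2$. Taking $\lambda=\alpha-1$ now gives $\mathrm D_\alpha(P\|P')\le C\varepsilon_0^2\alpha$. ∎

### 3.2 Proof of Theorem 2

**The algorithm.** Set $J=\lceil10\ell\rceil$ and $H=C_1d\ell$, for a large constant $C_1$. Set
$$D=\frac{50C_0\tau\beta\sqrt{HJ}}{\varepsilon}\ \text{ for CDP},\qquad D=\frac{400\tau\beta HJ}{\varepsilon}\ \text{ for pure privacy}.$$
We prove the guarantee with $s=8JD$, which has the stated order. If $D>1$, output zero, which suffices because $G_x$ is 1-Lipschitz.

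Otherwise let $\theta_0=0$. For $j=1,\dots,J$, define
$$\lambda_j=2^{j-2}D/\Gamma,\qquad k_j=\beta H\lambda_j/D^2,\qquad V_j(\theta)=k_j\big(G_x(\theta)+\lambda_jh_x(\theta-\theta_{j-1})^2\big).$$
Draw a point from $\mathsf{CG}_H(V_j)$, and let $\theta_j$ be the center of its cell in a public grid specified below. Output $\theta_J$.

Since $D\ge\tau$, the oscillation of $V_j$ is at most
$$k_j(\Gamma+\lambda_j\Gamma^2)\le\Lambda:=2\beta H4^J/\tau .$$
We have $\log\Lambda=O(\ell)+\log C_1$, so the condition on $H$ in Lemma 6 holds when $C_1$ is large. The grid divides $\Theta$ into $\lceil2\Lambda\rceil^d$ equal cubes. The function $V_j$ varies by at most one on each cube.

**Privacy.** Fix a round, any value of $\theta_{j-1}\in\Theta$, and neighbours $x,x'$. Write $h=h_x$ and $h'=h_{x'}$, and drop the index $j$ from $\lambda_j$ and $k_j$. Let $V,V'$ be the two potentials.

Item 3 of Definition 1 gives $|h'-h|\le\tau h$. As $2(1-\tau)^2\ge1$, both potentials are 1-strongly convex in the norm
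$$\|\cdot\|=\sqrt{k\lambda/\beta}\;h=(\lambda\sqrt H/D)\,h .$$
The minimizer $z$ of $V$ satisfies
$$\lambda h(z-\theta_{j-1})^2\le G_x(\theta_{j-1})-G_x(z)\le h(z-\theta_{j-1}).$$
On the set $B$ of Lemma 6 we therefore have $h(\theta-\theta_{j-1})\le(1+3D)/\lambda\le4/\lambda$.

On $\{h\le r\}$, the product $(h'-h)(h'+h)$ is $6\tau r$-Lipschitz with respect to $h$. So $V'-V$ is $25\tau k$-Lipschitz on $B$ with respect to $h$. Lemma 6 applies with
$$\varepsilon_0=25\tau\beta\sqrt H/D\le1 .$$
Each round thus has CDP parameter $\varepsilon/(2\sqrt J)$, or pure parameter $\varepsilon/(2J)$, according to the choice of $D$. This is half of what composition allows. The other half pays for approximate sampling.

**Implementation.** Subtract an estimate of $\min V_j$ from $V_j$. Sample from the density proportional to $e^{-V_j}+e^{-H}$, which is a mixture of a log-concave law and the uniform law, using estimated mixture weights. Accept with probability
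$$\max\{e^{-V_j},e^{-H}\}\big/\big(e^{-V_j}+e^{-H}\big)\ge1/2 .$$

Estimation errors of size $\varepsilon'$ change the resulting density by a pointwise factor $e^{\pm O(\varepsilon')}$. Failed estimates, sampling error and a cutoff on the number of trials add a total variation error $\eta'$. By Section 2.2, the cost is polynomial in $\log(1/\eta')$.

Every grid cell has ideal probability at least $e^{-H}\lceil2\Lambda\rceil^{-d}$. Take $\eta'$ to be $\varepsilon'$ times this number, and take $\varepsilon'=c\varepsilon/J$. The actual law of $\theta_j$ is then within a factor $e^{\pm\varepsilon/(4J)}$ of the ideal law at every grid point. By Section 2.1, this adds at most $\varepsilon/(2J)$ to the privacy parameter of each round. Composition proves the privacy claims.

**Accuracy.** With probability at least $1-2Je^{-H/4}\ge0.999$, every round has $V_j(\theta_j)\le\min V_j+H$. Assume this event. Write $G=G_x$ and $h=h_x$. Let $z_j$ minimize $V_j$, and put
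$$s_j=2\lambda_jh(z_j-\theta_{j-1}).$$

Compare $V_j(z_j)$ with $V_j(z_j+\mu(u-z_j))$ and let $\mu\downarrow0$. For general $u\in\Theta$, and for $u=\theta_{j-1}$, this gives respectively
$$G(z_j)-G(u)\le s_jh(z_j-u),\qquad G(\theta_{j-1})-G(z_j)\ge\frac{s_j^2}{2\lambda_j}. \tag{4}$$

Item 2 of Definition 1 gives $V_j(\theta_j)-V_j(z_j)\ge k_j\lambda_jh(\theta_j-z_j)^2/\beta$. Hence $h(\theta_j-z_j)\le D/\lambda_j$. Consequently
$$G(\theta_j)-G(z_j)\le\frac H{k_j}+\lambda_j\big(h(z_j-\theta_{j-1})^2-h(\theta_j-\theta_{j-1})^2\big)\le\frac{D^2+s_jD}{\lambda_j}.$$
Adding the first inequality of (4) yields
$$\forall u\in\Theta\qquad G(\theta_j)-G(u)\le s_jh(\theta_j-u)+\frac{D^2+2s_jD}{\lambda_j}. \tag{5}$$

Take $u=z_{j+1}$ in (5) and use the second inequality of (4) for round $j+1$. Multiplying by $2\lambda_{j+1}=4\lambda_j$ gives
$$s_{j+1}(s_{j+1}-s_j)\le4D^2+8Ds_j .$$
This forces $s_{j+1}\le s_j+8D$. Since $s_1\le2\lambda_1\Gamma=D$, we get $s_J\le8JD$. At $j=J$, the last term of (5) is at most $68J\Gamma2^{-J}\le\xi$. ∎

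## 4 Lower Bounds

The next result shows that the CDP rates cannot be improved beyond logarithms. Its proof is a version of the fingerprinting argument [KLSU19, CWZ21], included for completeness.

**Proposition 7.** Let $p\ge2$ and $R\ge\sqrt{2d}$. There is a convex 1-Lipschitz loss with the following property. Suppose a $\frac12\varepsilon^2$-CDP algorithm achieves
$$F(\hat\theta)-F(u)\le\Delta'\|u\|_\Sigma+\xi$$
with probability at least $0.99$, for each $u\in\Theta$ and each distribution that has $I\preceq\Sigma\preceq2I$ and satisfies (A) with $\kappa=2$, $K=2\sqrt p$. Then
$$\Delta'+\xi\ge c\min\Big\{1,\ \sqrt{d/n}+\big(d/(n\varepsilon)\big)^{1-1/p}\Big\}.$$
If the guarantee is required only for standard Gaussian features, the bound holds with exponent $1$ in place of $1-1/p$.

*Proof.* Fix $f\in(0,1]$, $M\ge1$ and $\sigma>0$. Draw $g\sim N(0,I)$ and $Z\sim N(0,\sigma^2)$ independently. With probability $f$ the record is *active* and equals $(Mg,\ M(\langle\theta,g\rangle+Z))$. Otherwise it is $(g,\bot)$. Use the loss $\phi(v,y)=|v-y|-|y|$, with $\phi(v,\bot)=0$. Then
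$$F(\hat\theta)-F(\theta)=fM\sqrt{2/\pi}\,\Big(\sqrt{\sigma^2+\|\hat\theta-\theta\|_2^2}-\sigma\Big). \tag{6}$$

Suppose that
$$\min\{2fn\varepsilon,\ \sqrt{fnd}\}/\sigma\le d/10. \tag{7}$$
We claim that some $\theta\in[-d^{-1/2},d^{-1/2}]^d$ has $\Pr[\|\hat\theta-\theta\|_2>0.2]>0.01$.

Project $\hat\theta$ onto this cube, which can only reduce the error. Draw $\theta$ from the density $\varpi\propto\prod_j\cos^2(\pi\sqrt d\,\theta_j/2)$ on the cube. It satisfies $\mathbb E\|\nabla\log\varpi\|_2^2=\pi^2d^2$. Let $r^2=\mathbb E\|\hat\theta-\theta\|_2^2$. The score $S_i$ of record $i$ is $g_iZ_i/\sigma^2$ if the record is active, and zero otherwise. Integration by parts gives
$$d=\mathbb E\Big\langle\hat\theta-\theta,\ \sum_iS_i+\nabla\log\varpi\Big\rangle .$$
By Cauchy–Schwarz, the prior contributes at most $\pi dr$, and the scores contribute at most $r\sqrt{fnd}/\sigma$.

For a second bound on the scores, let $\hat\theta^{(i)}$ be the output when record $i$ is resampled. Then $\mathbb E\langle\hat\theta^{(i)}-\theta,S_i\rangle=0$. Given $\theta$ and all the records, the two output laws have $\chi^2$-divergence at most $e^{\varepsilon^2}-1\le4\varepsilon^2$. Cauchy–Schwarz, followed by Jensen's inequality, gives
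$$\mathbb E\langle\hat\theta-\theta,S_i\rangle\le2\varepsilon f\,\mathbb E\big[\langle\hat\theta^{(i)}-\theta,S_i\rangle^2\,\big|\,i\text{ active}\big]^{1/2}=2\varepsilon fr/\sigma .$$
So (7) implies $d\le(\pi+0.1)dr$, and $r^2>0.09$. If the claim failed, we would have $r^2\le0.04+0.01\cdot4=0.08$. This proves the claim.

Now apply (6) with $u=\theta$, noting that $\|\theta\|_2\le1$.

- For the privacy term, take $f=\min\{1,d/(20n\varepsilon)\}$, $\sigma=1$ and $M=f^{-1/p}$. Since $fM^p=1$, the required moment conditions hold. For Gaussian features, take $M=1$ instead.
- For the sampling term, take $f=M=1$ and $\sigma=10\max\{1,\sqrt{n/d}\}$. ∎

Taking $f=M=1$ and $\sigma=10\min\{2n\varepsilon/d,\sqrt{n/d}\}$ in the claim shows that the CDP rate of Corollary 4 is also optimal, up to logarithms, for Gaussian data.

## 5 The Trimmed Norm

This section is deterministic. We assume that every feature vector satisfies $\|a_i\|_\infty\le R'$. Fix $L\ge1$ and an integer trimming parameter $m$ with $100L\le m\le n$. Put
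$$t=L/m,\qquad\eta=nR'e^{-L}.$$

### 5.1 Depth and Weights

**Definition 8.** A set $S\subseteq[n]$ is *$k$-spread* if
$$\forall i\in S\ \ \forall w\qquad k\,|\langle w,a_i\rangle|\le\|w\|_S:=\eta\|w\|_1+\sum_{j\in S}|\langle w,a_j\rangle| .$$
The *depth* $k_i$ of record $i$ is the largest integer $k\in[0,2m]$ such that $i$ belongs to a $k$-spread set. Its *weight* is $\omega_i=e^{-t(2m-k_i)}$.

A union of $k$-spread sets is $k$-spread, so there is a largest one. It is found by starting from $[n]$ and repeatedly deleting any index that violates the inequality. No member of a $k$-spread set is ever deleted. Each test is a linear program, since the inequality for $i$ says that
$$ka_i\in[-\eta,\eta]^d+\sum_{j\in S}[-a_j,a_j].$$
So the weights can be computed in polynomial time.

Define a linear map into $\mathbb R^{d+n}$ by
$$v_x(w)=\big(\eta w,\ \omega_1\langle w,a_1\rangle,\dots,\omega_n\langle w,a_n\rangle\big).$$

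**Lemma 9.**

1. Changing one record changes the depth of every other record by at most one.
2. For all $i$ and $w$, we have $\omega_i|\langle w,a_i\rangle|\le\|v_x(w)\|_1/m$.

*Proof.* Suppose record $i_0$ changes, and let $S$ be $k$-spread with $k\ge1$. Then
$$\|w\|_{S\setminus\{i_0\}}\ge(1-1/k)\|w\|_S .$$
So $S\setminus\{i_0\}$ is $(k-1)$-spread in both datasets. By symmetry, Part 1 follows.

For Part 2, suppose first that $k_i\ge m$. Let $S$ be a $k_i$-spread set containing $i$. Every $j\in S$ has $\omega_j\ge\omega_i$, and $\omega_i\le1$. Hence
$$m\omega_i|\langle w,a_i\rangle|\le\omega_i\|w\|_S\le\|v_x(w)\|_1 .$$
If $k_i<m$, then $\omega_i\le e^{-L}$. In that case $m\omega_i|\langle w,a_i\rangle|\le ne^{-L}R'\|w\|_1=\eta\|w\|_1$. ∎

### 5.2 Sensitivity of the Trimmed Norm

Let $\beta=\log(n+d)$ and $q=1+1/\beta$. Define
$$h_x(w)=\frac en\|v_x(w)\|_q,\qquad\hat F_x(\theta)=\frac1n\sum_i\omega_i\,\phi(\langle\theta,a_i\rangle,y_i).$$
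On $\mathbb R^{d+n}$ we have $\|\cdot\|_q\le\|\cdot\|_1\le e\|\cdot\|_q$. Therefore
$$\frac1n\|v_x(w)\|_1\le h_x(w)\le\frac en\|v_x(w)\|_1. \tag{8}$$

**Proposition 10.** For any $\nu\in[0,1]$, the functions $G_x=(\hat F_x+\nu h_x)/2$ and the norms $h_x$ form a $(20t,\ \beta,\ 11dRR')$-smooth family.

*Proof.* The first inequality in (8) shows that $\hat F_x$, and hence $G_x$, is 1-Lipschitz. The second gives $h_x(w)\le2eR'\|w\|_1$, which bounds the diameter. Item 2 of Definition 1 is inherited from $\ell_q$. It remains to prove item 3.

Let $x,x'$ differ in record $i_0$. Write $v=v_x$, $v'=v_{x'}$, $N=\|v\|_q$ and $N'=\|v'\|_q$. We call the coordinate of record $i_0$ *exceptional*. By Lemma 9, every other coordinate of $v'$ is the corresponding coordinate of $v$ times a factor in $[e^{-t},e^t]$.

Since $1/m\le t\le1/100$, Lemma 9 also gives $\|v'\|_1\le e^t\|v\|_1+t\|v'\|_1$, so $\|v'\|_1\le1.03\|v\|_1$. Thus the exceptional coordinates of $v(w)$ and $v'(w)$ both have magnitude at most
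$$1.03\,t\,\|v(w)\|_1\le3tN(w). \tag{9}$$
By (8) and (9), the Lipschitz constant of $\hat F_{x'}-\hat F_x$ with respect to $h_x$ is at most $(e^t-1)+2.06t\le4t$.

To compare the norms, fix $w\ne0$ and define
$$\Pi(w,u)=\sum_k\operatorname{sgn}(v_k(w))\,|v_k(w)|^{q-1}\,v_k(u).$$
Define $\Pi'$ in the same way from $v'$. The derivative of $N$ at $w$ in direction $u$ is $\Pi(w,u)/N(w)^{q-1}$. By Hölder's inequality, the absolute values of the terms of $\Pi$ sum to at most $N(w)^{q-1}N(u)$.

Each non-exceptional term changes by a factor in $[e^{-2t},e^{2t}]$. Using (9) for the exceptional terms,
$$|\Pi'(w,u)-\Pi(w,u)|\le\big(e^{2t}-1+2(3t)^q\big)N(w)^{q-1}N(u)\le9t\,N(w)^{q-1}N(u).$$
Taking $u=w$ gives $|N'(w)^q/N(w)^q-1|\le9t$. Since $(q-1)/q\le1/2$, the ratio $r=(N(w)/N'(w))^{q-1}$ satisfies $|r-1|\le5t$. The directional derivatives of $N'$ and $N$ therefore differ by
$$\frac{|r\,\Pi'(w,u)-\Pi(w,u)|}{N(w)^{q-1}}\le(9tr+5t)N(u)\le20t\,N(u).$$
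Integrating along segments shows that $h_{x'}-h_x$ is $20t$-Lipschitz with respect to $h_x$. The bound for $G_{x'}-G_x$ follows. ∎

## 6 Average-Case Learning via Smooth Sensitivity of the Trimmed Norm

### 6.1 Proof of Theorem 3

If $\Delta\ge1$, output zero. This suffices because $F(0)-F(u)\le\|u\|_\Sigma$. From now on, assume $\Delta<1$.

**Parameters.** Let $Q=L^4\sqrt d/\varepsilon$ for CDP, and $Q=L^5d/\varepsilon$ for pure privacy. Put
$$\rho=\Big(\frac{Q\sqrt d}n\Big)^{1/p},\qquad m=\Big\lfloor\frac{n\rho}{4\kappa K\sqrt d}\Big\rfloor,\qquad T=\frac n{4\kappa m},\qquad R'=100R\sqrt n,\qquad\xi'=\frac\xi6 .$$
The quantity inside the floor equals $Q/(4\kappa K\rho^{p-1})$. When the constant in $\Delta$ is large, $\Delta<1$ therefore implies $\rho<1$ and $100L\le m\le n$.

For the family of Proposition 10 and accuracy $\xi'$, we have $\tau=20L/m$, $\beta\le L$ and $\ell=O(L)$. Theorem 2 thus holds with
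$$s=O(Q/m)=O(\kappa K\rho^{p-1}).$$
For a large constant $C_2$, define
$$\gamma_1=K\rho^{p-1},\qquad\gamma_2=C_2\big(\sqrt{(d+L)/n}+TL/n\big),\qquad\nu=2s+4\kappa(\gamma_1+\gamma_2).$$
Since $\kappa TL/n=L/(4m)\le Q/m$, we can choose the constant in $\Delta$ so that $11\nu\le\Delta$. In particular $\nu\le1$ and $\gamma_1+\gamma_2\le1/(4\kappa)$.

**The algorithm.** Replace each feature vector with $\|a_i\|_\infty>R'$ by zero. Compute the weights. Run Theorem 2, with accuracy $\xi'$, on the family of Proposition 10. Privacy follows from those two results. The running time is polynomial, because $\Delta<1$ implies $1/\varepsilon\le n$.

**A typical sample.** By Markov's inequality, with probability at least $1-10^{-4}$ no feature vector is replaced.

Let $b=\Sigma^{-1/2}a$, using the pseudoinverse. Almost surely, $|\langle w,a\rangle|\le\|w\|_\Sigma\|b\|_2$ for all $w$. Assumption (A) and Minkowski's inequality give $(\mathbb E\|b\|_2^p)^{1/p}\le K\sqrt d$. As $T\ge K\sqrt d/\rho$, we have $\Pr[\|b\|_2>T]\le\rho^p$. Hölder's inequality then gives
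$$\mathbb E\big[|\langle w,a\rangle|\,\mathbb I[\|b\|_2>T]\big]\le\gamma_1\|w\|_\Sigma. \tag{10}$$

Let $I=\{i:\|b_i\|_2\le T\}$. Each of the following statements fails with probability at most $10^{-3}$.

(a) For all $w$, the quantity $\frac1n\sum_{i\in I}|\langle w,a_i\rangle|$ is within $\gamma_2\|w\|_\Sigma$ of its expectation.

(b) The same holds for the sum over $i\notin I$.

(c) For all $\theta\in\Theta$, the quantity
$$\frac1n\sum_{i\in I}\big(\phi(\langle\theta,a_i\rangle,y_i)-\phi(\langle u,a_i\rangle,y_i)\big)$$
is within $\gamma_2(\|\theta-u\|_\Sigma+\xi')$ of its expectation.

Statements (a) and (b) follow from (1), Markov's inequality and homogeneity. For (c), apply (2) to $w=\theta-u$ at the radii $\xi',2\xi',4\xi',\dots$. Since $\|\theta-u\|_\Sigma\le2R^2\sqrt d$, at most $L$ radii are needed, and $Le^{-L}\le10^{-3}$.

Assume all these events, and the success of Theorem 2. Together they have probability at least $0.99$.

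**The effect of trimming.** By (A), (10) and (a), every $i\in I$ satisfies
$$\sum_{j\in I}|\langle w,a_j\rangle|\ge\frac n{2\kappa}\|w\|_\Sigma=2mT\|w\|_\Sigma\ge2m|\langle w,a_i\rangle| .$$
So $I$ is $2m$-spread, and all its records have weight one. Write $h=h_x$. From (8), (a), (b) and the value of $L$, we get, for $\|w\|_\infty\le2R$,
$$\frac{\|w\|_\Sigma}{2\kappa}\le h(w)\le2e\|w\|_\Sigma+\frac{e\eta}n\cdot2dR\le2e\|w\|_\Sigma+\frac\xi4. \tag{11}$$

Next we compare $\hat F_x$ with $F$. We use (c) for the records in $I$. We use (b), (10) and the Lipschitz property of $\phi$ for the remaining records and for the population tail. This gives
$$F(\hat\theta)-F(u)\le\hat F_x(\hat\theta)-\hat F_x(u)+2(\gamma_1+\gamma_2)\|\hat\theta-u\|_\Sigma+\xi'. \tag{12}$$

**Conclusion.** Theorem 2 gives
$$\hat F_x(\hat\theta)-\hat F_x(u)\le\nu\big(h(u)-h(\hat\theta)\big)+2s\,h(\hat\theta-u)+2\xi' .$$
Combine this with (12) and the lower bound in (11). By the definition of $\nu$ and the triangle inequality,
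$$F(\hat\theta)-F(u)\le\nu\big(h(u)-h(\hat\theta)+h(\hat\theta-u)\big)+\frac\xi2\le2\nu\min\{h(u),\ h(\hat\theta-u)\}+\frac\xi2 .$$
The upper bound in (11), together with $4e\nu\le\Delta$ and $\nu\le1$, completes the proof. ∎

### 6.2 Parameter Estimation

*Proof of Corollary 4.* Run Theorem 3 with $\phi(v,y)=|v-y|-|y|$ and accuracy $\xi_1=\xi/(3\sqrt n)$. The resulting coefficient $\Delta_1$ satisfies $n^{-1/2}\le\Delta_1\le C\Delta$. For small enough $c$, also $\Delta_1\le1/(20\kappa)$.

Let $\Psi(v)=v^2$ for $|v|\le\sigma$, and $\Psi(v)=2\sigma|v|-\sigma^2$ otherwise. Integrating the derivative in $v$ and using the assumptions on $Z$ gives
$$\mathbb E\big[|v-Z|-|Z|\,\big|\,a\big]\ge\Psi(v)/(10\sigma).$$
Put $r=\|\hat\theta-\theta^*\|_\Sigma$. Since $\Psi$ is convex, Jensen's inequality, (A) and Theorem 3 give
$$\frac1{10}\min\Big\{\frac{r^2}{\kappa^2\sigma},\ \frac r\kappa\Big\}\le F(\hat\theta)-F(\theta^*)\le\Delta_1r+\xi_1 .$$
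If the second term attains the minimum, then $r\le20\kappa\xi_1\le\xi_1/\Delta_1\le\xi$. Otherwise,
$$r\le10\kappa^2\sigma\Delta_1+\kappa\sqrt{10\sigma\xi_1}\le11\kappa^2\sigma\Delta_1+3\xi_1/\Delta_1\le11\kappa^2\sigma\Delta_1+\xi .\qquad∎$$

*Proof of Corollary 5.* Put $r=\|\hat\theta-\theta^*\|_\Sigma$, and let $a$ be a fresh feature vector. By (A) and the Paley–Zygmund inequality,
$$\Pr\big[|\langle\hat\theta-\theta^*,a\rangle|\ge r/(2\kappa)\big]\ge1/(4\kappa^2).$$
By Chebyshev's inequality, $|\langle\theta^*,a\rangle|>3\kappa B_0$ has probability at most $1/(9\kappa^2)$.

The logistic loss is convex, and its second derivative is bounded below on $[-3\kappa B_0-1,\ 3\kappa B_0+1]$. Together with first-order optimality of $\theta^*$, these facts give
$$F(\hat\theta)-F(\theta^*)\ge c_{\kappa,B_0}\min\{r^2,r\}.$$
Theorem 3 bounds the left side by $\Delta r+1/n\le\Delta r+\Delta^2$. For small enough $\Delta$, this forces $r=O_{\kappa,B_0}(\Delta)$. The risk bound follows. ∎
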